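# The Price of Freezing: Minimax Defects of Single-Step Gaussian HJ Schemes

Claude

*Autonomous unpublished manuscript*

## Abstract

The HJ-Gauss scheme of Molu, Renganathan and Cho approximates a viscous Hamilton–Jacobi (HJ) value by a Cole–Hopf average, with a scalar coefficient tuned at the query state. One error, the quasi-linearization defect, survives exact integration and full convergence. We ask how small *any* choice of coefficient can make it, for 1-Lipschitz data and state-independent Hamiltonians. We allow every rule that reads the datum through its germ at the query state and through its laws and first spatial moments under isotropic Gaussians centered there.

Let $n$ be the dimension, $\delta$ the viscosity and $t$ the horizon. For the eikonal Hamiltonian $|p|$, with $n\ge2$ and $\delta/t$ small, the least worst-case defect has order $\min\{t,\sqrt{\delta t}+n\delta\}$. As $\delta/t\to0$ and $n\delta/t\to\infty$, it equals $(1/8+o(1))t$, and a constant coefficient with a constant offset attains it. In the same limit, $t/8$ is a lower bound for every positively homogeneous Hamiltonian with $\max_{|p|=1}|H|=1$ and bounded Lipschitz constant, convex or not.

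## 1 Introduction

A reachability certificate declares a state safe when its computed value exceeds an error budget. For a sampling method, the part of that budget which no computation can remove decides how useful the certificate can be. We consider

$$v_t+H(Dv)=\tfrac\delta2\Delta v\ \text{ in }\mathbb R^n\times(0,\infty),\qquad v(0;\cdot)=g.\tag{HJ-Visc}$$

HJ-Gauss [1] replaces $v(t;x)$ and its gradient by

$$\Phi_c=-\frac1c\log\mathbb E\,e^{-cg(Y)},\qquad p_c=\frac1{c\delta t}\left(x-\frac{\mathbb E[Ye^{-cg(Y)}]}{\mathbb E\,e^{-cg(Y)}}\right),\qquad Y\sim\mathcal N(x,\delta tI_n),\tag{1}$$

and iterates $c\leftarrow2H(p_c)/(\delta|p_c|^2)$. This is exact for $H=\frac12|p|^2$. For other Hamiltonians, [1] bounds the defect by an expression that is exponential in the coefficient and contains the unknown gradient error. It leaves open whether a better update could remove the defect.

> **Central Contribution: The Best Possible Coefficient Rule.** For the eikonal equation with 1-Lipschitz data and $\delta/t\to0$, some rule has defect $o(t)$ if and only if $n\delta/t\to0$. When $n\delta/t\to\infty$, no rule improves asymptotically on $\Phi_{2/\delta}-t/8$.

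**Relation to law-invariant and sampling-based solvers.** The closest results concern *exact law invariance*. Kupper and Schachermayer [2] showed that law-invariant, time-consistent risk measures are essentially entropic, that is, of the form $\Phi_c$. Bensaid et al. [3] characterize law invariance for backward SDEs. Xu, Xu and Zhou [4] minimize certain nonlinear expectations over terminal variables with a given law. For homogeneous drivers their minimizing sequences are determined at arbitrarily early times, so they are not Lipschitz functions of the terminal state. Under that restriction the obstruction depends on $n\delta/t$, and we compute its size. Work on the *cost of Gaussian tilting* [5] and on *vanishing-viscosity rates* [6] concerns other terms of the error budget. We know of no earlier minimax bound for the defect.

Several ideas in the proofs are borrowed. The lower bounds use the two-point method of information-based complexity and classical symmetrization. The main example adapts the random energy model [7], and its mechanism resembles the algorithmic threshold in [8]. The upper bounds use the Chebyshev approximation $|r|\approx r^2+\frac18$, a logarithmic resolvent as in Varadhan [9], and the Hessian estimate behind Evans's adjoint method [10].

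**Connections to ML.** Soft minima with adaptive temperature, elite-fraction thresholds and tail averages depend only on the law of the sampled costs. Our lower bounds apply to their infinite-sample limits when the samples come from isotropic Gaussians centered at the query state.

**Contributions.** For 1-Lipschitz data and state-independent Lipschitz Hamiltonians, we prove:

1. the exact high-dimensional, small-viscosity defect whenever $|p|^2\le H(p)\le|p|$ on the unit ball (Theorem 2.4);
2. the lower bound $t/8$ in that limit for normalized homogeneous Hamiltonians (Corollary 2.5);
3. the order of the eikonal defect for all $n\ge2$ and small $\delta/t$ (Theorem 2.6);
4. the optimal abstention band for the viscous eikonal value in the high-dimensional limit (Corollary 2.8).

Section 2 states the results, Section 3 gives examples and Section 4 concludes. Appendix A collects background, Appendices B and C contain the proofs, and Appendix D lists limitations.

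## 2 Limits of the Gaussian Transformation

Throughout, $H:\mathbb R^n\to\mathbb R$ is $L$-Lipschitz, data are 1-Lipschitz, the query state is the origin, and $Z\sim\mathcal N(0,I_n)$. We write $v[g]$ for $v(t;0)$ and $Q$ for the standard normal upper tail. The letters $C$ and $c_0$ denote positive absolute constants.

**Definition 2.1 (Gaussian rule).** Two data are *indistinguishable* if they agree near the origin and give the same values of

$$\mathbb E\,\zeta(g(sZ))\quad\text{and}\quad\mathbb E\,[Z\,\zeta(g(sZ))]$$

for every $s>0$ and every bounded measurable $\zeta$. A *Gaussian rule* is any map $R$ that takes equal values on indistinguishable data. It may depend on $H,n,\delta,t$ in any way.

**Definition 2.2 (Minimax defect).** With the infimum taken over real-valued Gaussian rules,

$$\mathcal D(H)=\inf_R\ \sup_g\ |R(g)-v[g]|.$$

**Remark 2.3 (Scope).** A Gaussian rule may use $g(0)$, $Dg(0)$, and both quantities in (1) for all coefficients, horizons and viscosities. The class therefore contains every iterate of HJ-Gauss computed from (1), with any damping, clipping or regularization. Importance sampling estimates the same expectations and leaves the defect unchanged. Conversely, $\Phi_c$ sweeps $[\inf g,\sup g]$ as $c$ ranges over $[-\infty,\infty]$, so every rule with values in that interval is a way of choosing $c$.

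### 2.1 The Exact Defect in High Dimensions

Put

$$\Gamma_H=\max_{|p|\le1}\big(H(p)-|p|^2\big),\qquad\eta=\Big(\frac\delta t\Big)^{1/4}+\Big(\frac t{n\delta}\Big)^{1/4}.$$

**Theorem 2.4 (Exact minimax defect).** Suppose $H(p)\le|p|$ for $|p|\le1$. Then

$$\mathcal D(H)\ge\tfrac12\Gamma_Ht-C(\eta+L\eta^2)t.$$

If also $H(p)\ge|p|^2$ for $|p|\le1$, then every datum satisfies

$$\Phi_{2/\delta}-\Gamma_Ht\le v[g]\le\Phi_{2/\delta},\tag{2}$$

and hence $\mathcal D(H)\le\frac12\Gamma_Ht$.

The theorem assumes neither convexity nor isotropy.

**Corollary 2.5 (Reachability Hamiltonians).** If $H$ is positively 1-homogeneous and $\max_{|p|=1}|H(p)|=1$, then

$$\mathcal D(H)\ge t/8-C(\eta+L\eta^2)t.$$

The constant $1/8$ is best possible, since $\mathcal D(|\cdot|)\le t/8$ for all $n,\delta,t$.

For $H=|p|$ and $|Dg(0)|=1$, the coefficient $2/\delta$ is the one with which HJ-Gauss starts. In this regime, iterating cannot improve the worst case beyond what a fixed offset achieves.

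### 2.2 The Defect in Every Dimension

In lower dimensions a different rule does much better.

> **Algorithm 1 (Quantile rule).** Set $\alpha=Q(\sqrt{t/\delta})$ and return
> $$\hat v=\inf\{a:\mathbb P(g(\sqrt{\delta t}\,Z)\le a)\ge\alpha\}.$$

**Theorem 2.6 (Order of the eikonal defect).** Let $H=|p|$. For $n\ge1$ and $\delta\le t$, every datum satisfies

$$-2\sqrt{\delta t}\le v[g]-\hat v\le16\sqrt{\delta t}+53n\delta.\tag{3}$$

For $n\ge2$ and $\delta\le c_0t$,

$$c_0\min\{t,\sqrt{\delta t}+n\delta\}\le\mathcal D(H)\le C\min\{t,\sqrt{\delta t}+n\delta\}.$$

Among even homogeneous Hamiltonians, only multiples of $|p|$ can have a vanishing defect, even in fixed dimension.

**Proposition 2.7 (Anisotropy).** If $H$ is even and positively 1-homogeneous, then

$$\mathcal D(H)\ge\frac t4\Big(\max_{|p|=1}H-\min_{|p|=1}H\Big)-\frac12\sqrt{\delta t}.$$

### 2.3 Relations to Safety Certificates

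A *certificate* is a Gaussian rule with outputs SAFE, UNSAFE and UNDETERMINED. It is *sound* if, for all data, SAFE implies $v[g]>0$ and UNSAFE implies $v[g]\le0$.

**Corollary 2.8 (Optimal abstention band).** Let $H=|p|$ and $\eta\le c_0$. Every sound certificate abstains on some datum with $v[g]\ge(\frac14-C\eta)t$. The certificate that declares SAFE when $\Phi_{2/\delta}>t/4$ and UNSAFE when $\Phi_{2/\delta}\le0$ is sound, and it abstains only when $|v[g]|\le t/4$.

## 3 Worked Examples

In this section $H=|p|$ and $t=1$.

### 3.1 A Polytope and Its Twin

Appendix B constructs two data with the same law on every sphere about the origin. As $\eta\to0$, the bounds proved there and (2) force the following limits.

| Datum, roughly | $\Phi_{2/\delta}$ | Viscous value |
|---|---|---|
| $-\max_i\lvert\theta_i\cdot x\rvert$, with about $e^{3/(2\delta)}$ nearly orthogonal unit vectors | $-7/4$ | $-7/4$ |
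| Its symmetrization about one axis | $-7/4$ | $-2$ |

The intuition is as follows. With the second datum, a unit-speed controller knows where to push from the start. With the first, it must wait for the noise to single out a facet, and the speed limit prevents it from recovering the lost time. The law of $g(Y)$ does not record when the direction becomes known.

Both data are even, so $p_c=0$, but this degeneracy is not the cause of the gap. Add one coordinate and replace each datum by $(g+ax_{n+1})/\sqrt{1+a^2}$. Indistinguishability is preserved and $p_c$ becomes nonzero. The values move by only $O(a)$, because $0\le\sqrt{|p|^2+a^2}-|p|\le a$.

### 3.2 Iteration Can Increase the Defect

Let $n=1$ and $0<a<1$. Let $g(y)=y$ for $y\ge a-2$, continued to the left with slope $a$. Write $\mathbb E_c$ for expectation under the Gaussian tilted by $e^{-cg}$.

Here $p_c=\mathbb E_cg'\in[a,1]$, which is nonincreasing in $c$ because $g$ and $g'$ are both nondecreasing. The iterates $c\leftarrow2/(\delta p_c)$ therefore increase from $2/\delta$ to a fixed point, at which (1) gives $\mathbb E_cY=-2$. The tilted law is $1/\delta$-strongly log-concave, so its mode is within $\sqrt\delta$ of its mean. For $\delta<a^2$ the mode lies left of the kink and equals $-ac\delta$. Thus $c\delta\to2/a$ as $\delta\to0$, and Laplace's method gives

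$$\Phi_c\to\min_y\{g(y)+ay^2/4\}=-1-(1-a)^2,\qquad\Phi_{2/\delta}\to-1+a^2/4.$$

The true value tends to $g(-1)=-1$. For small $a$, the first iterate is nearly exact and the converged one has error close to $t$. The error of Algorithm 1 tends to zero.

## 4 Conclusion

For the viscous eikonal equation with 1-Lipschitz data and small $\delta/t$, the ratio $n\delta/t$ decides how far a frozen coefficient can be improved. When it is small, a quantile removes the leading defect. When it is large, a defect of about $t/8$ remains for every Gaussian rule. Doing better then requires other information about the datum, for example from time stepping, off-center kernels or higher spatial moments.

## Appendix A. Background and Preliminaries

### A.1 Conventions and Standard Facts

The rescaling $v(ts;tx)/t$ replaces $(t,\delta)$ by $(1,\delta/t)$ and divides $\mathcal D$ by $t$. We therefore take $t=1$ and write $\sigma=\sqrt\delta$.

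For lower bounds we change signs. The function $w(s;x)=-v(s;-x)$ solves

$$w_s=H(Dw)+\tfrac\delta2\Delta w,\qquad w(0;x)=f(x):=-g(-x).$$

We write $w_H[f]=w(1;0)$, and omit the subscript when $H=|p|$. We use the following facts.

**Comparison [11].** Comparison holds for sub- and supersolutions of linear growth. In particular, solutions inherit the Lipschitz bound of the datum, and the solution map is a sup-norm contraction.

**Control formula [11].** For $H=|p|$, we have $v[g]=\inf\mathbb Eg(X_1)$ and $w[f]=\sup\mathbb Ef(X_1)$. Here $X_s=\int_0^sa_r\,dr+\sigma B_s$, where $B$ is Brownian motion and $a$ ranges over progressively measurable controls with $|a|\le1$.

**Isoperimetry [12].** If $\mathbb P(\sigma Z\in E)=Q(r)$, then the $\rho$-neighborhood of $E$ has probability at least $Q(r-\rho/\sigma)$. If $\omega$ is uniform on the unit sphere and $f$ is 1-Lipschitz for geodesic distance, then $f(\omega)$ has the law of $\phi(\arcsin\omega_1)$ for a nondecreasing 1-Lipschitz $\phi$. Also, $\operatorname{Var}|Z|\le1$.

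**Rearrangement [13].** Decreasing rearrangement on an interval preserves order, does not increase Lipschitz constants, and is a sup-norm contraction.

**Linear elliptic theory [14].** An operator $-\frac\delta2\Delta+b\cdot D+k$ on $\mathbb R^n$, with coefficients in $C_b^{0,1/2}$ and $\inf k>0$, is invertible from $C_b^{2,1/2}$ onto $C_b^{0,1/2}$. It obeys the maximum principle for bounded $C^2$ functions.

### A.2 The Two-Point Bound

Call $f_1,f_2$ *twins* if both are even and $f_1(sZ)$, $f_2(sZ)$ have the same law for every $s>0$.

**Lemma A.1.** For 1-Lipschitz twins, $\mathcal D(H)\ge\frac12|w_H[f_1]-w_H[f_2]|$.

*Proof.* Letting $s\to0$ gives $f_1(0)=f_2(0)$. Compose both functions with a 1-Lipschitz map of $\mathbb R$ that is constant near this value and within $\rho$ of the identity. The new data agree near the origin and have equal laws. Their first moments in Definition 2.1 vanish by evenness, so they are indistinguishable. Their values have moved by at most $\rho$. Any rule errs on one of them by at least half the difference of the values. Let $\rho\to0$. ∎

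## Appendix B. Lower Bounds on the Defect

Write $m=n-1$ and $x=(x_1,x')$. In Lemmas B.1 and B.2, $\epsilon$ is below a sufficiently small absolute constant and

$$(\epsilon^2m)^{-1}\le\kappa\le\epsilon^4.\tag{B.1}$$

In particular $m\ge\epsilon^{-6}$.

### B.1 Construction of the Twins

**Lemma B.1.** There are a finite set $\Theta=-\Theta$ of unit vectors and a number $y_0>0$ with

$$\theta\cdot\theta'\le2\epsilon^2\ \ (\theta\ne\theta'),\qquad2\log|\Theta|\le(1+\tfrac\epsilon2)m\kappa,\qquad y_0^2\le(1+2\epsilon)\kappa,$$

such that

$$f_\sharp(x)=\max\{y_0|x|,F(x)\},\qquad\text{where }F(x)=\max_{\theta\in\Theta}\theta\cdot x,$$

has a $(1+\epsilon)$-Lipschitz twin $f_\flat$ satisfying $f_\flat(x)\ge\sqrt{x_1^2+\kappa|x'|^2}$.

*Proof.* **Step 1: Spherical caps.** Let $q(y)=\mathbb P(\omega_1>y)$. The density of $\omega_1$ is proportional to $(1-u^2)^{m/2-1}$. For $0\le y<1$, the substitution $1-u^2=(1-y^2)s$ shows that $q(y)$ is proportional to

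$$(1-y^2)^{m/2}\int_0^1\frac{s^{m/2-1}\,ds}{\sqrt{1-s+sy^2}}.$$

The integral decreases in $y$, and $y$ times the integral increases. Hence, for $0\le z<y<1$,

$$\frac zy\Big(\frac{1-y^2}{1-z^2}\Big)^{m/2}\le\frac{q(y)}{q(z)}\le\Big(\frac{1-y^2}{1-z^2}\Big)^{m/2}\le e^{-m(y^2-z^2)/2}.\tag{B.2}$$

The exponential bound also holds for $y\ge1$, where $q(y)=0$.

**Step 2: The facets.** Let $M=\lceil4\epsilon^{-1/2}(1-\kappa)^{-m/2}\rceil$. Since $\epsilon m\kappa\ge1/\epsilon$,

$$2\log(2M)\le m\kappa(1+\kappa)+\log(100/\epsilon)\le(1+\tfrac\epsilon2)m\kappa.$$

Put $\mu=2\epsilon^2$ and draw $M$ independent uniform vectors from $\{\pm n^{-1/2}\}^n$. By Hoeffding's inequality, some pair has absolute inner product above $\mu$ with probability at most $M^2e^{-n\mu^2/2}\le M^2e^{-2m\kappa}<1$. Fix an outcome with no such pair. Let $\Theta$ consist of these vectors and their negatives.

**Step 3: Symmetrization.** On the sphere, $\arcsin F=\frac\pi2-\operatorname{dist}(\cdot,\Theta)$ is 1-Lipschitz. So $\arcsin F(\omega)$ has the law of $\phi(\arcsin\omega_1)$, with $\phi$ nondecreasing and 1-Lipschitz. For $\vartheta\in[0,\frac\pi2]$, define $T(\vartheta)\in[-\frac\pi2,\frac\pi2]$ and $\Psi$ by

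$$q(\sin T(\vartheta))=2q(\sin\vartheta),\qquad\Psi(\sin\vartheta)=\sin\phi(T(\vartheta)).$$

Then $\Psi(|\omega_1|)$ has the law of $F(\omega)$. The function $\Psi$ is continuous, and it is strictly increasing because this law has no atoms. Thus $\mathbb P(F(\omega)>\Psi(z))=2q(z)$. Set

$$z_0=\sqrt{\epsilon\kappa},\qquad y_0=\Psi(z_0),\qquad f_\flat(x)=|x|\,\Psi\big(\max\{z_0,|x_1|/|x|\}\big),$$

with $f_\flat(0)=0$. The even functions $f_\flat$ and $f_\sharp$ have the same law on each centered sphere, so they are twins.

**Step 4: The ellipsoidal minorant.** Let $z_0\le z<1$, and define positive $y$ and $\tilde y$ by

$$y^2=z^2+\kappa(1-z^2),\qquad\tilde y^2=2y^2/(1+\mu).$$

Two distinct caps $\{\theta\cdot\omega>y\}$ intersect in probability at most $q(\tilde y)$, because $|\theta+\theta'|^2\le2+2\mu$. Moreover,

$$m(\tilde y^2-y^2)\ge m\kappa(1+\epsilon-\epsilon^5)(1-4\epsilon^2)\ge2\log(2M).$$

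So (B.2) gives $q(\tilde y)\le q(y)/(2M)$. Bonferroni's inequality and (B.2) now yield

$$\mathbb P(F(\omega)>y)\ge2Mq(y)-2M^2q(\tilde y)\ge Mq(y)\ge\frac4{\sqrt\epsilon}\,\frac zy\,q(z)\ge2q(z).$$

The last step uses $y^2/z^2\le1+1/\epsilon\le4/\epsilon$. Hence $\Psi(z)\ge y$. This proves the minorant in the directions with $z_0\le|x_1|/|x|<1$. Monotonicity and continuity cover the other directions.

A union bound gives $2q(z_0)\le2Mq(y_0)$. By (B.2),

$$y_0^2\le z_0^2+2m^{-1}\log M\le(1+2\epsilon)\kappa.$$

**Step 5: The Lipschitz constant.** Let $z=\sin\vartheta\in[z_0,1)$ and $\tilde z=\sin T(\vartheta)$. Since $mz^2\ge1/\epsilon$, (B.2) gives $q(z)<1/4$, so $0<\tilde z<z$. Applying both sides of (B.2) to $q(z)/q(\tilde z)=1/2$ gives

$$\tilde z^2\ge z^2(1-\epsilon\log4),\qquad\Big(\frac{\cos\vartheta}{\cos T}\Big)^m\le\frac z{2\tilde z}.$$

The density of $\arcsin\omega_1$ is proportional to $\cos^{m-1}$. Therefore

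$$T'=2\Big(\frac{\cos\vartheta}{\cos T}\Big)^{m-1}\le2^{1/m}\frac z{\tilde z}\le2^{1/m}(1-\epsilon\log4)^{-1/2}\le1+\epsilon.$$

Thus $f_\flat=|x|\sin\chi(\vartheta)$, where $\chi$ is a $(1+\epsilon)$-Lipschitz function of the latitude. Almost everywhere, $|Df_\flat|^2=\sin^2\chi+\chi'^2\cos^2\chi\le(1+\epsilon)^2$. ∎

### B.2 The Value of the Polytope

**Lemma B.2.** With $b^2=m\kappa\delta$,

$$w[f_\sharp]\le1+(1+C\epsilon)b^2/4+3\sigma/\epsilon.$$

*Proof.* **Step 1: A smoothed maximum.** Set $\lambda=2(1-3\epsilon)/\delta$ and

$$\Lambda(y)=\frac1\lambda\log\sum_{\theta\in\Theta}e^{\lambda\theta\cdot y},\qquad W(x)=\min_y\Big\{\Lambda(y)+\frac\epsilon{2\sigma}|x-y|^2\Big\}.$$

The function $\Lambda\ge F$ is smooth, convex and 1-Lipschitz. Hence $W$ is smooth and $F-\sigma/(2\epsilon)\le W\le\Lambda$.

At the minimizer $y$, let $\pi_\theta\propto e^{\lambda\theta\cdot y}$ be probability weights and let $S=D^2\Lambda(y)$. Then

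$$DW=\sum\pi_\theta\theta,\qquad D^2W=S\big(I+\tfrac\sigma\epsilon S\big)^{-1},\qquad0\preceq S\preceq\lambda\sum\pi_\theta\theta\theta^\top.$$

In particular, $D^2W\preceq(\epsilon/\sigma)I$ and $D^2W\preceq S$.

**Step 2: Heavy and light facets.** Call $\theta$ heavy if $\pi_\theta>\epsilon^2$, and let $l$ be the total weight of the other vectors. The heavy vectors span at most $\epsilon^{-2}$ dimensions. Use the first Hessian bound on their span and the second on its orthogonal complement. This gives

$$\Delta W\le(\epsilon\sigma)^{-1}+\lambda l.$$

In $|DW|^2$, separate the heavy pairs, the light diagonal terms and the remaining pairs:

$$|DW|^2\le(1-l)^2+\epsilon^2l+2\epsilon^2\big(1-(1-l)^2\big)\le(1-l)^2+5\epsilon^2l\le(1-l+3\epsilon l)^2.$$

By the choice of $\lambda$, the terms in $l$ cancel when the two estimates are combined:

$$|DW|+\tfrac\delta2\Delta W\le1+\sigma/(2\epsilon).$$

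**Step 3: Any control.** Itô's formula gives

$$F(X_1)\le\Lambda(0)+1+\sigma/\epsilon+\mathcal M,$$

where the martingale term has $\mathbb E|\mathcal M|\le\sigma$. By Lemma B.1, $\Lambda(0)=\lambda^{-1}\log|\Theta|\le(1+C\epsilon)b^2/4$.

Also $|X_1|\le1+\sigma\sqrt n+\sigma(|B_1|-\sqrt n)_+$, and the last term has mean at most $\sigma$. By the arithmetic–geometric mean inequality,

$$y_0(1+\sigma\sqrt n)\le1+\frac{y_0^2n\delta}{4(1-y_0)}\le1+(1+C\epsilon)\frac{b^2}4.$$

Take the maximum of the bounds on $F(X_1)$ and $y_0|X_1|$, and then take expectations. ∎

### B.3 Proofs of Theorem 2.4 and Its Corollaries

*Proof of Theorem 2.4.* **Step 1: Parameters.** Since $\Gamma_H\le1/4$, the lower bound is trivial unless $\eta$ is small. Put $\epsilon=2\eta$ and $\ell=(1+\epsilon)^{-1}$. Then $\sigma\le\epsilon^2$ and $4/(m\delta)\le\epsilon^4$.

Choose coordinates so that $\Gamma_H$ is attained at $p=re_1$ with $r\ge0$. If $r^2>\ell^2-\epsilon$, then $\Gamma_H\le1-r^2\le3\epsilon$ and the bound is again trivial. Otherwise set

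$$b=2\sqrt{\ell^2-r^2},\qquad\kappa=b^2/(m\delta).$$

As $4\epsilon\le b^2\le4$, condition (B.1) holds. The functions $\ell f_\sharp$ and $\ell f_\flat$ are 1-Lipschitz twins.

**Step 2: The smaller value.** The eikonal solution with datum $f_\sharp$ is 1-Lipschitz, so it is a supersolution for $H$. Since $\ell f_\sharp\le f_\sharp$, Lemma B.2 gives

$$w_H[\ell f_\sharp]\le1+b^2/4+C\epsilon.$$

**Step 3: The larger value.** By Cauchy–Schwarz, $\ell f_\flat\ge rx_1+\frac b2\sqrt\kappa\,|x'|$. Consider

$$rx_1+\tfrac b2\sqrt\kappa\;\mathbb E|x'+\sqrt{\delta s}\,Z'|+s\big(H(p)-L\epsilon^2\big).$$

Its first two terms solve the heat equation, and its gradient is within $\sqrt\kappa\le\epsilon^2$ of $p$. It is therefore a subsolution. Using $\mathbb E|Z'|\ge\sqrt{m-1}$, we get

$$w_H[\ell f_\flat]\ge H(p)+b^2/2-L\epsilon^2-C\epsilon.$$

The two values differ by at least

$$H(p)-r^2-(1-\ell^2)-L\epsilon^2-C\epsilon\ \ge\ \Gamma_H-L\epsilon^2-(C+2)\epsilon.$$

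Lemma A.1 gives the lower bound.

**Step 4: The upper bound.** As a function of horizon and state, $u=\Phi_{2/\delta}$ satisfies $u_s+|Du|^2=\frac\delta2\Delta u$ and $|Du|\le1$. Under the additional hypothesis,

$$0\le u_s+H(Du)-\tfrac\delta2\Delta u\le\Gamma_H.$$

Comparison gives (2), so the rule $\Phi_{2/\delta}-\Gamma_H/2$ has error at most $\Gamma_H/2$. ∎

*Proof of Corollary 2.5.* Replacing $(H(p),g)$ by $(-H(-p),-g)$ preserves $\mathcal D$, so we may assume $\max_{|p|=1}H=1$. Then $H\le|p|$ and $\Gamma_H=\max_r(r-r^2)=1/4$. For $H=|p|$, the second part of the theorem also applies. ∎

*Proof of Corollary 2.8.* Steps 1–3 with $r=1/2$, followed by the modification in Lemma A.1, give indistinguishable data whose values differ by at least $\frac14-C\eta>0$. Add a common constant so that the smaller value of $v$ is zero. A sound certificate can then answer neither SAFE nor UNSAFE on this pair. The second claim follows from (2). ∎

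### B.4 Proofs of the Remaining Lower Bounds

*Proof of the lower bound in Theorem 2.6.* **Step 1: The term $\sigma$.** Let $p_1,\dots,p_4$ be $\pm e_1$ and $\pm e_2/2$, and put

$$f=\max_i(p_i\cdot x-|p_i|),\qquad\bar w=4\delta\log\sum_i\exp\frac{p_i\cdot x+(s-1)|p_i|}{4\delta}.$$

Let $\pi_i$ be the normalized summands and $J=\sum_{i\ne j}\pi_i\pi_j$. Then $|D\bar w|\le\bar w_s\le1$, and

$$\bar w_s^2-|D\bar w|^2=\sum_{i\ne j}\pi_i\pi_j\big(|p_i||p_j|-p_i\cdot p_j\big)\ge\frac J2,\qquad\frac\delta2\Delta\bar w=\frac1{16}\sum_{i\ne j}\pi_i\pi_j|p_i-p_j|^2\le\frac J4.$$

So $\bar w_s-|D\bar w|\ge J/4$, and $\bar w$ is a supersolution. Hence $w[f]\le4\delta\log4$.

On each quarter circle $(x_1,x_2)=r(\cos\vartheta,\sin\vartheta)$, $0\le\vartheta\le\pi/2$, rearrange $f$ decreasingly in $\vartheta$. Extend by the coordinate reflections, and keep the result independent of $x_3,\dots,x_n$. This gives a twin $f^*$ of $f$. It is 1-Lipschitz along rays and along circles, hence $\sqrt2$-Lipschitz. Since $\sin$ rearranges to $\cos$,

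$$f^*\ge\max\{x_1-1,\tfrac12(x_1-1)\}.$$

The constant control $e_1$ gives $w[f^*]\ge\sigma\,\mathbb E\max\{Z_1,Z_1/2\}\ge\sigma/6$. Divide both twins by $\sqrt2$, which divides both values by $\sqrt2$. For small $\delta$, Lemma A.1 gives $\mathcal D\ge\sigma/20$.

**Step 2: The term $n\delta$.** Fix a small absolute $\epsilon$ with $(1+C\epsilon)/4\le0.3$ in Lemma B.2. Assume $\sigma\le\epsilon$ and put $b^2=\min\{1,\epsilon^4m\delta\}$.

If $b^2<60\sigma/\epsilon$, Step 1 already gives $\mathcal D\ge c_0b^2$. Otherwise $\kappa=b^2/(m\delta)$ satisfies (B.1). The control $e_1$ and Jensen's inequality give

$$w[f_\flat]\ge\sqrt{1+\kappa\delta(\mathbb E|Z'|)^2}\ge\sqrt{1+b^2(1-1/m)}\ge1+0.4b^2.$$

By Lemma B.2, $w[f_\flat]-w[f_\sharp]\ge b^2/10-3\sigma/\epsilon\ge b^2/20$. Dividing the twins by $1+\epsilon$ gives $\mathcal D\ge b^2/80$.

In both cases $\mathcal D\ge c_0\max\{\sigma,b^2\}$, which has the order claimed. ∎

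*Proof of Proposition 2.7.* The functions $|e\cdot x|$ with $|e|=1$ are all twins. Each solution depends only on $e\cdot x$, and $H(\lambda e)=H(e)|\lambda|$. Comparison with the solutions $0$ and $e\cdot x+sH(e)$, and the control formula at speed $H_+(e)$, give

$$H_+(e)\le w_H[\,|e\cdot x|\,]\le H_+(e)+\sigma.$$

Thus $2\mathcal D\ge\operatorname{osc}H_+-\sigma$, where $\operatorname{osc}$ is the maximum minus the minimum on the unit sphere. Changing signs gives the same bound with $H_-$. Add the two bounds and use $\operatorname{osc}H\le\operatorname{osc}H_++\operatorname{osc}H_-$. ∎

## Appendix C. Error Bounds for the Quantile Rule

We prove (3). Together with $\mathcal D\le1/8$, it gives the upper bound in Theorem 2.6.

### C.1 The Value Is Not Much Below the Quantile

For $\rho>0$, let $E_\rho=\{g<\hat v-\rho\}$. Its $\rho$-neighborhood lies in $\{g<\hat v\}$, which has Gaussian probability at most $Q(1/\sigma)$. By isoperimetry,

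$$\mathbb P(\sigma Z\in E_\rho)\le e^{-(1+\rho)^2/(2\delta)}.$$

Fix a control. By Girsanov's theorem, $X_1$ has the law of $\sigma Z$ under a measure $\tilde{\mathbb P}$ with $\tilde{\mathbb E}(d\mathbb P/d\tilde{\mathbb P})^k\le e^{k(k-1)/(2\delta)}$ for $k\ge1$. Hölder's inequality with $k=1+\rho$ gives $\mathbb P(X_1\in E_\rho)\le e^{-\rho^2/(2\delta)}$. Integrating in $\rho$ yields $\mathbb Eg(X_1)\ge\hat v-2\sigma$.

### C.2 The Value Is Not Much Above the Quantile

Let $A=\{g\le\hat v\}$ and $d=\operatorname{dist}(\cdot,A)$. Then $\mathbb P(\sigma Z\in A)\ge\alpha$ and $g\le\hat v+d$. It suffices to prove

$$\inf_a\mathbb E\,d(X_1)\le16\sigma+53n\delta.$$

We may assume that $d$ is bounded. Indeed, add $\{|y|\ge R\}$ to $A$ and let $R\to\infty$ afterwards. The resulting change vanishes uniformly over controls because $|X_1|\le1+\sigma|B_1|$.

**Step 1: A family of stationary equations.** Set $\psi(y)=2\mathbb E\,d(y+\delta\sqrt nZ)$. This function is nonnegative and smooth, with bounded derivatives. The Lipschitz bound on $d$ and Gaussian integration by parts give

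$$|\psi-2d|\le2n\delta,\qquad|D\psi|\le2,\qquad|\Delta\psi|\le2/\delta.$$

Let $\gamma=\sigma/4$. Choose a smooth function $\langle p\rangle$ that equals $|p|$ for $|p|\ge\gamma$ and lies in $[|p|,\gamma]$ otherwise. For $0\le\nu\le1$ define

$$K_\nu(p)=(1-\nu)(\langle p\rangle-1)+\tfrac\nu2(|p|^2-1).$$

Then $K_\nu\ge-1$ and $|K_\nu|\ge\frac12\big||p|-1\big|$. Hence

$$0\le\partial_\nu K_\nu\le\tfrac12(|p|-1)^2\le2K_\nu^2.\tag{C.1}$$

Consider solutions $u=u_\nu\in C_b^{2,1/2}$ of

$$K_\nu(Du)-\tfrac\delta2\Delta u+\beta=0,\qquad\beta=e^{(u-\psi)/\delta}.\tag{C.2}$$

The maximum principle gives comparison and uniqueness. The constant $-\delta\log2$ is a subsolution. Both $\psi+\delta\log2$ and $u(\cdot+z)+2|z|$ are supersolutions. Therefore $|Du|\le2$ and $\beta\le2$, and $\beta$ is bounded away from zero uniformly in $\nu$. The equation then bounds $\Delta u$, and interior estimates bound all derivatives uniformly in $\nu$.

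For $\nu=1$, the substitution $u_1=-\delta\log h$ turns (C.2) into $\frac{\delta^2}2\Delta h-\frac12h+e^{-\psi/\delta}=0$. This has the solution

$$h(y)=\frac1\delta\int_0^\infty e^{-s/(2\delta)}\,\mathbb E\,e^{-\psi(y+\sqrt{\delta s}Z)/\delta}\,ds.\tag{C.3}$$

The linearization of (C.2),

$$\mathcal L=DK_\nu(Du)\cdot D-\tfrac\delta2\Delta+\beta/\delta,$$

is invertible. The set of solvable $\nu$ is thus open by the implicit function theorem, and it is closed by the uniform estimates. So $u_\nu$ exists on $[0,1]$ and is continuously differentiable in $\nu$.

**Step 2: The interpolation costs $O(n\delta)$.** Differentiating (C.2) in space gives, with the Frobenius norm,

$$\mathcal L|Du|^2=-\delta|D^2u|^2+\tfrac\beta\delta\big(2Du\cdot D\psi-|Du|^2\big).$$

The bracket is at most $|D\psi|^2\le4$, so $\mathcal L(4-|Du|^2)\ge\delta|D^2u|^2$.

Differentiating in $\nu$ gives $\mathcal L(-\partial_\nu u)=\partial_\nu K_\nu(Du)$. By (C.1), (C.2) and $\beta\le2$,

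$$0\le\mathcal L(-\partial_\nu u)\le2\big(\tfrac\delta2\Delta u-\beta\big)^2\le n\delta^2|D^2u|^2+8\beta\le\mathcal L\big[n\delta(4-|Du|^2)+8\delta\big].$$

The maximum principle yields $0\le-\partial_\nu u\le12n\delta$. Hence

$$u_1\le u_0\le u_1+12n\delta.\tag{C.4}$$

**Step 3: Bounds from the explicit solution.** On $A$ we have $\psi\le2n\delta$. For $1\le s\le1+\delta$, comparing Gaussian densities gives $\mathbb P(\sqrt{\delta s}Z\in A)\ge2^{-n/2}\alpha$. Thus

$$h(0)\ge e^{-(1+\delta)/(2\delta)-2n}\,2^{-n/2}\alpha.$$

Since $\alpha\ge(2\pi)^{-1/2}e^{-(1/\sigma+1)^2/2}$, we obtain $u_1(0)\le1+\sigma+5n\delta$.

In the other direction, $\psi\ge d/2-2n\delta$ and $d$ is 1-Lipschitz, so

$$-\frac{\psi(y+\sqrt{\delta s}Z)}\delta\le-\frac{d(y)}{2\delta}+2n+\frac s{4\delta}+\frac{|Z|^2}4.$$

Inserting this in (C.3) gives $h\le4\cdot2^{n/2}e^{2n-d/(2\delta)}$. With (C.4), we conclude that

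$$u_0(0)\le1+\sigma+17n\delta,\qquad d\le2u_0+8n\delta.\tag{C.5}$$

**Step 4: Approaching the target.** Write $u=u_0$. Use the Lipschitz feedback $a=-Du/\max\{|Du|,\gamma\}$ until

$$\tau=\min\{1,\inf\{s:\beta(X_s)\ge\gamma\}\}.$$

We have $a\cdot Du\le-\langle Du\rangle+\gamma$. By (C.2), the drift of $u(X_s)$ before $\tau$ is at most $-1+2\gamma$. Hence

$$u(X_\tau)\le1-\tau+\xi,\qquad\xi=2\sigma+17n\delta+|\mathcal M_\tau|,$$

where the martingale term satisfies $\mathbb E|\mathcal M_\tau|\le2\sigma$.

If $\tau=1$, then (C.5) gives $d(X_\tau)\le3\xi$. If $\tau<1$, then $\beta(X_\tau)\ge\gamma$, so at $X_\tau$ we have

$$2d-2n\delta\le\psi\le u+\delta\log(1/\gamma)\le u+4\sigma.$$

In both cases,

$$d(X_\tau)\le\tfrac12(1-\tau)+3\xi.\tag{C.6}$$

**Step 5: Staying near the target.** Choose measurably a point $y_*\in A$ nearest to $X_\tau$, and put

$$\varrho(y)=\big(|y-y_*|^2+n^2\delta^2\big)^{1/2}\ge d(y).$$

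After $\tau$, use the control $-D\varrho$. The drift of $\varrho(X_s)$ is at most $-1+(n\delta/\varrho)^2+n\delta/(2\varrho)$, which is at most $-1/2$ when $\varrho\ge2n\delta$.

Integrate pathwise from the last time in $[\tau,1]$ at which $\varrho\le2n\delta$, or from $\tau$ if there is no such time. This gives

$$\varrho(X_1)\le\max\{2n\delta,\ \varrho(X_\tau)-\tfrac12(1-\tau)\}+2\sup_{\tau\le s\le1}|\mathcal M'_s|.$$

Here $\mathcal M'$ is the martingale part started at $\tau$, and $\mathbb E\sup|\mathcal M'|\le2\sigma$ by Doob's inequality. Since $\varrho(X_\tau)\le d(X_\tau)+n\delta$, (C.6) yields

$$\mathbb E\,d(X_1)\le2n\delta+3\mathbb E\xi+4\sigma\le16\sigma+53n\delta.\qquad∎$$

## Appendix D. Limitations

(i) *Data.* The lower bounds are worst-case statements over 1-Lipschitz data. The eikonal twins are not exact signed-distance functions, and we do not determine the defect on that smaller class.

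(ii) *Information.* Definition 2.1 does not cover time stepping, off-center kernels without reweighting, higher spatial moments, or gradients reconstructed from other query states.

(iii) *Dynamics and target.* The Hamiltonians are state-independent. Errors are measured against the viscous value, as is the defect in [1].

(iv) *Sampling.* Both upper bounds assume exact Gaussian expectations or probabilities. The level $\alpha$ is exponentially small in $t/\delta$, and we make no claim about the cost of estimating that quantile.

(v) *Constants.* The constant $1/8$ is asymptotic, and our estimates give no numerical lower bound for the experiments in [1]. When $n\delta/t$ tends to a positive finite limit, we determine only the order of the eikonal defect.
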